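\documentclass[10pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, margin=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}The optimal dependence of volume thresholds for random polytopes on the isotropic constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the $\kappa$-concave measures on convex bodies in $\R^n$ whose squared isotropic constant is at most $1+\delta$ times that of the Euclidean ball. For $n\geq4$, $0\leq\kappa\leq1/n$ and $0\leq\delta\leq1$, we find the least number of independent samples from a measure in this class whose convex hull captures half of the volume of the body in expectation. Up to a factor $C^n$, with $C$ universal, it is $\Delta^{-n/2}$, where
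\[
\Delta=\max\big\{1/n,\ \sqrt\delta,\ (1-n\kappa)\min\{1,\sqrt{n\delta}\}\big\}.
\]
For uniform measures and $\delta\geq n^{-2}$, this equals $\delta^{-n/4}$. The formula interpolates between the exponential lower bound of Chakraborti, Tkocz and Vritsiou and Pivovarov's super-exponential threshold for the ball.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure whose support is a convex body $K$ in $\R^n$. Draw $X_1,X_2,\ldots$ independently from $\mu$ and set
\[
K_N=\conv\{X_1,\ldots,X_N\}.
\]
How large must $N$ be before $\E|K_N|$ is comparable to the volume $|K|$?

For the uniform measure on the cube, Dyer, F\"uredi and McDiarmid \cite{DFM} located the transition at $N=(2.139\ldots+o(1))^n$. It is exponential for the simplex too \cite{FPT}. For the Euclidean ball $B=B_2^n$, Pivovarov \cite{Piv} (see also \cite{beta}) found it much later, at
\begin{equation}\label{eq:ball}
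N=n^{(1+o(1))n/2},
\end{equation}
and by Groemer's inequality \cite{Gr} no uniform measure is slower. Recently, Pafis \cite{Paf} obtained sharp super-exponential thresholds for the $\ell_p$-balls, $1<p<\infty$.

Chakraborti, Tkocz and Vritsiou \cite{CTV} asked for the best bounds valid across a whole family of measures, in terms of the dimension and the parameters of the family. For symmetric log-concave $\mu$ with isotropic constant $L_\mu$, they proved that
\begin{equation}\label{eq:CTV}
N\leq e^{c_1n/L_\mu^2}\qquad\Longrightarrow\qquad \frac{\E|K_N|}{|K|}\leq e^{-c_2n/L_\mu^2}.
\end{equation}
They also gave a super-exponential sufficient condition for $\kappa$-concave measures with $\kappa>0$. Brazitikos, Giannopoulos and Pafis \cite{BGP} extended \eqref{eq:CTV} to pairs of isotropic log-concave measures. Klartag and Lehec \cite{KL} have since shown that $L_\mu$ is bounded by a universal constant. So \eqref{eq:CTV} now says that $e^{cn}$ points are too few, and $L_\mu$ seems to have left the problem.

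Yet the ball has both the smallest isotropic constant and the largest threshold among convex bodies, and \eqref{eq:CTV} remains merely exponential for it. This leaves open how the threshold really depends on $L_\mu$. Does a nearly minimal isotropic constant force super-exponentially many samples? If so, how many?

In this paper we answer these questions up to a factor $C^n$, for every value of the concavity parameter between log-concave and uniform. For uniform measures, the threshold becomes super-exponential as soon as $L_\mu/L_B\to1$. For the class of log-concave measures, this happens only when $L_\mu/L_B=1+o(1/n)$. We are not aware of an earlier super-exponential lower bound derived from the isotropic constant.

\section{Results}

We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C,C_0,\ldots$ stand for positive universal constants, and the unnumbered ones may change from line to line.

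A probability measure supported on a convex body $K$ in $\R^n$ is $\kappa$-concave, $0\leq\kappa\leq1/n$, if $\mu((1-\lambda)A+\lambda A')\geq((1-\lambda)\mu(A)^\kappa+\lambda\mu(A')^\kappa)^{1/\kappa}$ for $\lambda\in(0,1)$ and nonempty compact $A,A'\subset K$, with the geometric mean for $\kappa=0$. By Borell's theorem \cite{Bor}, this holds if and only if $\mu$ has a density $f$ with $f^{1/\beta}$ concave on $K$, where $\beta=\kappa^{-1}-n$. The endpoint $\kappa=0$ means that $f$ is log-concave, and $\kappa=1/n$ means that $\mu$ is uniform. The isotropic constant is the affine invariant
\[
L_\mu=\|f\|_\infty^{1/n}\,(\det\mathrm{Cov}(\mu))^{1/(2n)}.
\]
For the uniform measure on $K$ we write $L_K$. The least possible value is $L_B$, given by $L_B^2=|B|^{-2/n}/(n+2)$.

For $0\leq\kappa\leq1/n$ and $0\leq\delta\leq1$, let $\mathcal M_n(\kappa,\delta)$ be the family of $\kappa$-concave probability measures on $\R^n$ whose support is a convex body and which satisfy
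\[
L_\mu^2\leq(1+\delta)L_B^2 .
\]
Put
\begin{equation}\label{eq:Delta}
\Delta=\Delta(n,\kappa,\delta)=\max\Big\{\frac1n,\ \sqrt\delta,\ (1-n\kappa)\min\{1,\sqrt{n\delta}\}\Big\}.
\end{equation}

Our first result is a lower bound on the number of samples. It does not assume symmetry.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $n\geq2$, $0\leq\kappa\leq1/n$, $0\leq\delta\leq1$, and let $\mu\in\mathcal M_n(\kappa,\delta)$ have support $K$. If $N\leq(c/\Delta)^{n/2}$, then
\[
\frac{\E|K_N|}{|K|}\leq\exp\big(-cnN^{-2/n}\big)\leq e^{-n\Delta}.
\]
\end{theorem}

Our second result shows that the range of $N$ cannot be extended, apart from the value of the constant, even for symmetric measures.

\begin{theorem}\label{thm:example}
There is a universal constant $C$ with the following property. Let $n\geq4$, $0\leq\kappa\leq1/n$ and $0\leq\delta\leq1$. There is a symmetric $\mu\in\mathcal M_n(\kappa,\delta)$, with support $K$, such that for every $N\geq(C/\Delta)^{n/2}$,
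\[
\frac{\E|K_N|}{|K|}\geq\begin{cases}1-e^{-n},&\text{ if }\Delta>1/n,\\ 1/2,&\text{ if }\Delta=1/n.\end{cases}
\]
\end{theorem}

Let $N_*$ be the least $N$ such that $\E|K_N|\geq|K|/2$ for some $\mu\in\mathcal M_n(\kappa,\delta)$. Since $n\Delta\geq1$, the two theorems give, for $n\geq4$,
\[
c\,\Delta^{-1/2}\leq N_*^{1/n}\leq C\Delta^{-1/2}.
\]
At the two ends of the scale of concavity this reads, up to universal factors,
\[
N_*^{1/n}\asymp\begin{cases}\min\{\sqrt n,\ \delta^{-1/4}\}&\text{ for uniform measures},\\[2pt] \min\{\sqrt n,\ 1+(n\delta)^{-1/4}\}&\text{ for log-concave measures}.\end{cases}
\]
Theorem \ref{thm:lower} is empty when $\Delta>c$. In that range \eqref{eq:CTV} and \cite{KL} give an exponential lower bound for symmetric measures, and Theorem \ref{thm:example} shows that no super-exponential one holds.

\section{Macbeath regions}

The half-space depth $q(x)$ is the infimum of $\mu(H)$ over the closed half-spaces $H$ containing $x$. If $x\in K_N$, each such half-space contains a sample point. Hence
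\begin{equation}\label{eq:union}
\p{x\in K_N}\leq Nq(x).
\end{equation}
In the other direction, the central lemma of \cite{DFM}, in the form of \cite[Lemma 3]{CTV}, states that if $\mu$ has a density, $A$ is a Borel set and $N>n$, then
\begin{equation}\label{eq:central}
\E|K_N|\geq|A|\Big(1-2\binom Nn\big(1-\inf_Aq\big)^{N-n}\Big).
\end{equation}

The proof of \eqref{eq:CTV} controls $q$ through centroid bodies. We use instead the Macbeath regions of a convex body $D$, translated to the origin,
\[
M_D(x)=(D-x)\cap(x-D),\qquad x\in D.
\]
Their use for random polytopes goes back to B\'ar\'any and Larman \cite{BL}. They are symmetric convex sets, so if the density of $\mu$ is at least $m$ on $K$, then
\begin{equation}\label{eq:q-low}
q(x)\geq\frac m2|M_K(x)|,\qquad x\in K.
\end{equation}
Lemma \ref{lm:depth} below is a converse.

The proof of Theorem \ref{thm:lower} has two main steps. A nearly minimal isotropic constant makes the Brunn--Minkowski inequality for a level set of the density and the ball nearly an equality (Lemma \ref{lm:rbm}). Such a near equality, with error $\e$, forces most Macbeath regions to have relative volume radius $O(\sqrt\e)$ (Lemma \ref{lm:mac}). For Theorem \ref{thm:example}, we replace $t^2$ in the definition of the ball by its piecewise linear interpolation with step $\ell$. This creates Macbeath regions of relative volume radius at least $c\ell$, and raises the isotropic constant by only $O(\ell^4)$.

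\section{Auxiliary results}

Throughout, $n\geq2$ and $G$ is a standard Gaussian vector in $\R^n$. We write $\vr(A)=(|A|/|B|)^{1/n}$, and $h_D$ and $\|\cdot\|_D$ denote the support function and the gauge of $D$. Standard facts on convex bodies and log-concave measures can be found in \cite{AGM,BGVV}.

\subsection{Depth of log-concave measures}

The following lemma adapts the Milman--Pajor bound $|D\cap(-D)|\geq2^{-n}|D|$ for centred bodies \cite{MP}. See \cite{HSTV} for the entropic approach to that bound.

\begin{lemma}\label{lm:depth}
Let $\mu$ have a compactly supported log-concave density $f$, and let $x$ be an interior point of the support. Then
\[
q(x)\leq2\cdot8^nf(x)\,\big|\{u:\ f(x+u)f(x-u)\geq e^{-n}f(x)^2\}\big|.
\]
\end{lemma}

\begin{proof}
Let $\Lambda(z)=\log\int e^{\scal zy}f(y)\dd y$. As $x$ is interior, $\Lambda(z)-\scal zx$ attains its minimum. At a minimiser $z$, the probability density $g(y)=f(y)e^{\scal zy-\Lambda(z)}$ has barycentre $x$. By Chebyshev's inequality, $q(x)\leq e^{\Lambda(z)-\scal zx}=f(x)/g(x)$.

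Let $Y_1,Y_2$ be independent with density $g$, and let $g_2$ be the density of $Y=(Y_1+Y_2)/2$. It is log-concave, and
\[
g_2(x)=2^ng(x)^2\int\Psi,\qquad\text{where }\Psi(u)=\frac{f(x+u)f(x-u)}{f(x)^2}.
\]
By Jensen's inequality, the nonnegativity of relative entropy and the log-concavity of $g$,
\[
\log g_2(x)\geq\E\log g_2(Y)\geq\E\log g(Y)\geq\E\log g(Y_1).
\]
Moreover,
\[
2^n=\int g\Big(\frac{x+y}2\Big)\dd y\geq\sqrt{g(x)}\,\E g(Y_1)^{-1/2}\geq\sqrt{g(x)}\,e^{-\frac12\E\log g(Y_1)}.
\]
Thus $g_2(x)\geq4^{-n}g(x)$, that is, $1/g(x)\leq8^n\int\Psi$. Finally, $\Psi$ is log-concave and $\Psi\leq\Psi(0)=1$, so $\{\Psi\geq e^{-s}\}\subset\max\{1,s/n\}\{\Psi\geq e^{-n}\}$ for $s>0$. Integrating against $e^{-s}\dd s$ gives $\int\Psi\leq(1+n!/n^n)|\{\Psi\geq e^{-n}\}|$.
\end{proof}

\subsection{Measures with a small isotropic constant}

For $\psi\colon\R^n\to[0,1]$ define
\[
\mathcal E(\psi)=\frac1{|B|}\int(\psi(x)-\1_B(x))(\|x\|^2-1)\,\dd x.
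\]
The integrand is nonnegative.

\begin{lemma}\label{lm:energy}
Let $\psi\colon\R^n\to[0,1]$ have integral $a^n|B|$, where $a\geq1$. Let $X$ have density proportional to $\psi$. Then
\begin{equation}\label{eq:moment}
\E\|X/a\|^2\leq\frac n{n+2}\big(1+2\mathcal E(\psi)\big).
\end{equation}
If $a=1$, then also $\int|\psi-\1_B|\leq3\sqrt{n\mathcal E(\psi)}\,|B|$.
\end{lemma}

\begin{proof}
Since $\int_B(\|x\|^2-1)\dd x=-\frac2{n+2}|B|$, we have
\begin{equation}\label{eq:identity}
\E\|X\|^2=1-\frac{2a^{-n}}{n+2}+a^{-n}\mathcal E(\psi).
\end{equation}
By the AM--GM inequality, the right hand side is at most $\frac n{n+2}a^2+\mathcal E(\psi)$, which gives \eqref{eq:moment}. If $a=1$ and $u>0$, we split $B$ according to whether $1-\|x\|^2\leq u$ and get
\[
\int|\psi-\1_B|=2\int_B(1-\psi)\leq\Big(nu+\frac{2\mathcal E(\psi)}u\Big)|B|.
\]
It remains to optimise over $u$.
\end{proof}

Call $\mu\in\mathcal M_n(\kappa,\delta)$ \emph{normalised} if it is centred, its covariance matrix is a multiple of the identity and $\|f\|_\infty=1/|B|$. This can always be achieved by an affine map. For such $\mu$, take $f$ upper semicontinuous and put
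\[
\varphi=|B|f,\qquad D_s=\{\varphi\geq e^{-s}\}.
\]
Then $0\leq\varphi\leq1$ and $\int\varphi=|B|$, so $|K|\geq|B|$. The assumption on $L_\mu$ says that $\int\|x\|^2\dd\mu\leq(1+\delta)\frac n{n+2}$. By \eqref{eq:identity},
\begin{equation}\label{eq:E-phi}
\mathcal E(\varphi)\leq\delta.
\end{equation}
Fradelizi's inequality \cite[Theorem 2.2.2]{BGVV} gives $\varphi(0)\geq e^{-n}$. Hence for $s>n$, the set $D_s$ is a convex body with the origin in its interior.

\subsection{A reverse Brunn--Minkowski inequality}

Milman's reverse Brunn--Minkowski inequality \cite{Mil} and its versions for the isotropic position (see \cite{BM}) lose a constant factor. We need a factor which tends to $1$.

\begin{lemma}\label{lm:rbm}
Let $\mu\in\mathcal M_n(\kappa,\delta)$ be normalised. For all $s>n$ and $t\geq0$,
\[
\vr(D_s+tB)\leq\Big(1+C\frac sn\Delta\Big)(1+t).
\]
\end{lemma}

The idea is to build from $\mu$ a nearly Gaussian density whose logarithmic gradient is controlled both in the Euclidean norm and by $h_{D_s}$. We then insert it into the transport proof of the anisotropic logarithmic Sobolev inequality (compare \cite{CNV,Gen}). We write $H$ for differential entropy and $J$ for Fisher information; see \cite{CT} for their basic properties.

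\begin{proof}
\emph{Step 1: truncation.} Let $\psi=\min\{1,2\varphi\}$. It has the same concavity as $\varphi$, and $\int\psi=a^n|B|$ with $1\leq a^n\leq2$. Since $|\psi-\1_B|\leq2|\varphi-\1_B|$, we get $\mathcal E(\psi)\leq2\delta$ from \eqref{eq:E-phi}. Let $X$ have density proportional to $\psi$, and let $U$ be the interior of the convex set $\{\psi=1\}$. On $\{\psi<1\}$ we have $\psi=2\varphi\leq2|\varphi-\1_B|$. Lemma \ref{lm:energy} therefore gives
\begin{equation}\label{eq:X}
\E\|X/a\|^2\leq\frac n{n+2}(1+4\delta),\qquad p:=\p{X\notin U}\leq\min\{1,6\sqrt{n\delta}\}.
\end{equation}
Put $b=\min\{\beta,s\}$. For $z\in D_s$, $x\in\R^n$ and $0<\lambda<1$,
\begin{equation}\label{eq:conc}
\psi((1-\lambda)x+\lambda z)\geq(1-\lambda)^b\psi(x).
\end{equation}
Indeed, the bound with exponent $\beta$ follows from the concavity of $\psi^{1/\beta}$. The bound with exponent $s$ follows from log-concavity, as $\psi(x)^{1-\lambda}e^{-\lambda s}\geq(1-\lambda)^s\psi(x)$.

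\emph{Step 2: a nearly Gaussian vector.} Let $R$ have density proportional to $r^{n+1}e^{-r^2/2}$ on $(0,\infty)$, with $X,R,G$ independent. Then $\E R^2=n+2$ and $\E R^{-2}=1/n$. Set
\[
Y_0=RX,\qquad Y=Y_0+\sqrt\Delta\,G .
\]
The product of $R$ and an independent uniform point of $B$ is a standard Gaussian vector. The density of $X/a$ is at most $1/|B|$. So for a Borel set $A$ and the centred ball $A^*$ of the same volume,
\[
\p{Y_0/a\in A}\leq\E\min\Big\{1,\frac{|A|}{R^n|B|}\Big\}=\p{G\in A^*}.
\]
Thus the density of $Y_0/a$ is majorised by the Gaussian one, and the convexity of $u\log u$ gives $H(Y_0)\geq H(G)+n\log a$. On the other hand, Gaussians maximise entropy for a given second moment, so by \eqref{eq:X},
\begin{equation}\label{eq:HY}
e^{(H(Y)-H(G))/n}\leq\big(a^2(1+4\delta)+\Delta\big)^{1/2}\leq1+C\Delta.
\end{equation}
Fisher information decreases along the heat flow. Hence de Bruijn's identity yields
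\[
\Delta J(Y)\leq2\big(H(Y)-H(Y_0)\big)\leq n\log(1+4\delta+\Delta).
\]
As $\delta\leq\Delta^2$, we conclude that
\begin{equation}\label{eq:J}
J(Y)=\E\|\rho(Y)\|^2\leq n(1+4\Delta).
\end{equation}
Here $\rho=-\nabla\log w$, and $w$ is the smooth positive density of $Y$.

\emph{Step 3: the support function.} We claim that
\begin{equation}\label{eq:score}
h_{D_s}(\rho(Y))\leq\E\Big[R+\frac bR\1_{\{X\notin U\}}\,\Big|\,Y\Big].
\end{equation}
The joint density $\pi(y,r)$ of $(Y_0,R)$ is proportional to $\psi(y/r)re^{-r^2/2}$. Fix $z\in D_s$ and $\e>0$. Put $X_\e=(RX+\e z)/(R+\e)$ and $Q_\e=\pi(Y_0+\e z,R+\e)/\pi(Y_0,R)$. If $X_\e\in U$, then $\psi(X_\e)\geq\psi(X)$. In any case $\psi(X_\e)\geq(1+\e/R)^{-b}\psi(X)$, by \eqref{eq:conc}. Therefore
\[
Q_\e\geq1+\log Q_\e\geq1-\e R-\frac{\e^2}2-\e\frac bR\1_{\{X_\e\notin U\}}.
\]
Let $\gamma$ be the density of $\sqrt\Delta\,G$. Shifting the variables of integration by $(\e z,\e)$, we get
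\[
w(y+\e z)=\iint\gamma(y+\e z-y')\pi(y',r)\,\dd y'\dd r\geq\E\big[\gamma(y-Y_0)Q_\e\big].
\]
Subtract $w(y)=\E\gamma(y-Y_0)$, divide by $\e$ and let $\e\to0$. Since $U$ is open, Fatou's lemma gives
\[
-\scal{\nabla w(y)}z\leq\E\Big[\gamma(y-Y_0)\Big(R+\frac bR\1_{\{X\notin U\}}\Big)\Big].
\]
Dividing by $w(y)$ and taking the supremum over $z$ proves \eqref{eq:score}.

\emph{Step 4: transport.} Let $L=D_s+tB$, and let $Z$ have density $w_Z$ proportional to $e^{-\|z\|_L^2/2}$. Then $\|Z\|_L$ has the law of $\|G\|$, and $H(Z)=H(G)+n\log\vr(L)$. Let $S$ be the Knothe map from $w$ to $w_Z$. Each $S_i$ is increasing and $C^1$ in the $i$th variable, and $w=(w_Z\circ S)\prod_i\partial_iS_i$. By the AM--GM and Jensen inequalities and integration by parts,
\[
e^{(H(Z)-H(Y))/n}\leq\frac1n\sum_i\E\,\partial_iS_i(Y)=\frac1n\E\scal{\rho(Y)}{S(Y)}.
\]
The integration by parts is valid on almost every coordinate line, because $S_iw$ and $S_i\partial_iw$ are integrable and $\partial_iS_i\geq0$.

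Put $\xi=\|S(Y)\|_L$, which is a function of $Y$ with the law of $\|G\|$. Then $\scal\rho S\leq\xi\,(h_{D_s}(\rho)+t\|\rho\|)$. By \eqref{eq:HY}, \eqref{eq:J}, \eqref{eq:score} and the Cauchy--Schwarz inequality,
\[
\vr(L)\leq(1+C\Delta)\Big(\frac{\E\xi R}n+\frac bn\E\Big[\frac\xi R\1_{\{X\notin U\}}\Big]+t(1+2\Delta)\Big).
\]
Here $\E\xi R\leq\sqrt{n(n+2)}\leq n+1$. Also $\E(\xi-\sqrt n)^2\leq\E(\xi^2-n)^2/n=2$, and $R$ is independent of $X$, so
\[
\E\Big[\frac\xi R\1_{\{X\notin U\}}\Big]\leq\sqrt n\,p\,\E R^{-1}+\sqrt{2p\,\E R^{-2}}\leq2p+\frac1n.
\]
Finally, $\frac bn\leq\frac sn\min\{1,\frac\beta n\}\leq2\frac sn(1-n\kappa)$, and $(1-n\kappa)(2p+1/n)\leq13\Delta$ by \eqref{eq:X}. Since $1/n\leq\Delta\leq1$, the lemma follows.
\end{proof}

\subsection{Upper bounds for Macbeath regions}

For a nonempty compact set $A$ and $v>0$, consider the Wills functional in Hadwiger's integral form \cite{Had},
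\[
W_A(v)=\int_{\R^n}e^{-\dist(y,A)^2/(2v)}\dd y=\E|A+\sqrt v\,\zeta B|,
\]
where $\p{\zeta>r}=e^{-r^2/2}$ for $r\geq0$. For its relations with local Gaussian widths and covering numbers, see \cite{Mou}.

\begin{lemma}\label{lm:mac}
Let $\e\geq1/n$, and let $D$ be a convex body in $\R^n$ with $\vr(D+tB)\leq(1+\e)(1+t)$ for all $t\geq0$. Then
\[
\big|\{x\in D:\ \vr(M_D(x))>C(\sqrt\e+\e)\}\big|\leq e^{-\e n}|B|.
\]
\end{lemma}

\begin{proof}
If $\e>1/16$, the set is empty for $C\geq17$, because $\vr(M_D(x))\leq\vr(D)\leq1+\e$. Assume $\e\leq1/16$.

\emph{Step 1: a single scale.} Let $4\sqrt\e\leq\theta\leq1$. Choose the parameters
\[
t=\frac4\theta,\qquad u=\frac{8\e}\theta\leq\frac\theta2,\qquad v=\frac{t^2}n,\qquad\sigma^2=uv=\frac{128\,\e}{n\theta^3}.
\]
We claim that the compact set
\[
A(\theta)=\big\{x\in D:\ \E\dist(\sigma G,M_D(x))^2\leq(1-\theta)n\sigma^2\big\}
\]
satisfies
\begin{equation}\label{eq:A}
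|A(\theta)|\leq e^{-4\e n/\theta}|B|.
\end{equation}
We may assume that $A=A(\theta)$ is nonempty. Given $y\in\R^n$, write $y=x+m$, where $x$ is a point of $A$ nearest to $y$. Let $T$ be the point of $M_D(x)$ nearest to $\sigma G$. Then $x+T\in D$. Since $M_D(x)$ is symmetric, $\sigma G-T$ has mean zero. So for every $z\in\R^n$,
\[
\E\dist(y-z+\sigma G,D)^2\leq\|m-z\|^2+(1-\theta)n\sigma^2.
\]
A shift of the Gaussian vector by $z/\sigma$, followed by Jensen's inequality, gives
\[
\E e^{-\dist(y+\sigma G,D)^2/(2v)}\geq\exp\Big(-\frac{\|z\|^2}{2\sigma^2}-\frac{\|m-z\|^2}{2v}-\frac{(1-\theta)nu}2\Big).
\]
We take $z=\sigma^2m/(v+\sigma^2)$ and integrate over $y$, to obtain
\begin{equation}\label{eq:wills}
W_D(v)\geq e^{-(1-\theta)nu/2}\,W_A\big((1+u)v\big).
\end{equation}

Let $F(a)=\E(a+\sqrt v\zeta)^n$ for $a\geq0$, and put $a_0=\vr(A)/\sqrt{1+u}$. The hypothesis and the Brunn--Minkowski inequality give, respectively,
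\[
W_D(v)\leq e^{\e n}|B|F(1),\qquad W_A((1+u)v)\geq(1+u)^{n/2}|B|F(a_0).
\]
We have $F(a)\geq\sqrt v\,\E[(a+\sqrt v\zeta)^{n-1}\zeta]$. Integration by parts also gives $F(a)\geq n\sqrt v\,\E[(a+\sqrt v\zeta)^{n-1}/\zeta]$. Multiplying these and applying the Cauchy--Schwarz inequality, we get $F\geq\sqrt{nv}\,F'/n$, that is, $0\leq(\log F)'\leq n/t$. Consequently $F(a_0)\geq e^{-n(1-a_0)_+/t}F(1)$, and \eqref{eq:wills} yields
\[
\frac{(1-a_0)_+}t\geq\frac{\log(1+u)}2-\frac{(1-\theta)u}2-\e\geq\frac{\theta u}2-\frac{u^2}4-\e\geq\frac{\theta u}4.
\]
Thus $a_0\leq1-u$, so $\vr(A)\leq(1-u)\sqrt{1+u}\leq1-u/2$. This proves \eqref{eq:A}.

\emph{Step 2: all scales.} Let $\theta_k=4^{-k}$, and let $k_*\geq0$ be the largest $k$ with $\theta_k\geq4\sqrt\e$. By \eqref{eq:A} and $\e n\geq1$, the union of $A(\theta_1),\ldots,A(\theta_{k_*})$ has volume at most $e^{-\e n}|B|$. Fix $x\in D$ outside this union and write $M=M_D(x)$.

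Let $\sigma_k$ be the value of $\sigma$ for $\theta=\theta_k$, and put $r_k=\sqrt{n\theta_k}\,\sigma_k=4^k\sqrt{128\e}$. Note that $r_{k_*}>1/\sqrt2$. For $1\leq k\leq k_*$,
\begin{align*}
r_k^2&\geq\E\big[\|\sigma_kG\|^2-\dist(\sigma_kG,M)^2\big]\\
&=\E\max_{y\in M}\big(2\sigma_k\scal Gy-\|y\|^2\big)\geq2\sigma_k\E h_{M\cap r_kB}(G)-r_k^2 .
\end{align*}
Hence $\E h_{M\cap r_kB}(G)\leq\sqrt{n\theta_k}\,r_k$. Sudakov's inequality says that a compact set $A$ can be covered by $\exp(C(\E h_A(G))^2/r^2)$ balls of radius $r$. So $M\cap r_kB$ is covered by $e^{Cn\theta_k}$ balls of radius $r_{k-1}$. As $M$ is symmetric and convex, $|M\cap(y+rB)|\leq|M\cap rB|$ for all $y$ and $r$. Therefore
\[
|M\cap r_kB|\leq e^{Cn\theta_k}|M\cap r_{k-1}B|.
\]
The $\theta_k$ are summable, so $|M\cap r_{k_*}B|\leq C^n|r_0B|$.

Finally, $M\subset D-x$. With $r=r_{k_*}$, the body $D$ can be covered by $|D+\frac r2B|/|\frac r2B|\leq5^n$ balls of radius $r$. Hence $|M|\leq(5C)^n|r_0B|$, that is, $\vr(M)\leq C'\sqrt\e$.
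\end{proof}

\subsection{A polytope close to the ball}

Fix $0<\ell\leq1$. Let $v\colon\R\to\R$ agree with $t^2$ on $\ell\mathbb Z$ and be affine between consecutive points of $\ell\mathbb Z$. The function $\omega(t)=v(t)-t^2-\ell^2/6$ is $\ell$-periodic, has mean zero and takes values in $[-\ell^2/6,\ell^2/12]$. Put $V(x)=\sum_iv(x_i)$ and $\Omega(x)=\sum_i\omega(x_i)$, and define the convex polytope
\[
P_\ell=\{x\in\R^n:\ V(x)\leq n(1+\ell^2/6)\}=\{x\in\R^n:\ \|x\|^2+\Omega(x)\leq n\}.
\]
It is invariant under permutations and sign changes of the coordinates, and
\begin{equation}\label{eq:sandwich}
\sqrt{n(1-\ell^2/12)}\,B\subset P_\ell\subset\sqrt{n(1+\ell^2/6)}\,B.
\end{equation}

We shall use the following consequence of Brunn's principle. If $Q$ is a symmetric convex body and $|\scal yu|\leq T$ for all $u\in Q$, then
\begin{equation}\label{eq:slab}
|\{u\in Q:\ |\scal yu|\leq\alpha T\}|\geq\alpha|Q|,\qquad0\leq\alpha\leq1.
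\end{equation}

\begin{lemma}\label{lm:P-mac}
We have $|M_{P_\ell}(x)|\geq(c\ell)^n|P_\ell|$ for all $x\in P_\ell$ outside a set of volume at most $2e^{-3n}|P_\ell|$.
\end{lemma}

\begin{proof}
Let $d_i=\dist(x_i,\ell\mathbb Z)$ and $Q_x=\prod_i[-d_i,d_i]$. The average of $(|Q_x|/\ell^n)^{-1/2}$ over a cell of the lattice $\ell\mathbb Z^n$ is $2^n$. By \eqref{eq:sandwich}, the cells meeting $P_\ell$ lie in $3P_\ell$. Markov's inequality shows that $|Q_x|\geq(6e^3)^{-2n}\ell^n$ outside a subset of $P_\ell$ of relative volume $e^{-3n}$. With $\alpha=e^{-4n}$, the set $P_\ell\setminus(1-\alpha)P_\ell$ also has relative volume at most $e^{-3n}$.

Take $x\in P_\ell$ outside both sets. Since $V$ is convex and $V(0)=0$, we have $V(x)\leq n(1+\ell^2/6)-\alpha n$. On $x+Q_x$ the function $V$ is affine, and its gradient $y$ satisfies $|y_i|\leq2|x_i|+\ell$. Hence $|\scal yu|\leq\sqrt n\|x\|+n/2\leq2n$ for $u\in Q_x$. The region $M_{P_\ell}(x)$ contains $\{u\in Q_x:\ |\scal yu|\leq\alpha n\}$, which has volume at least $\frac\alpha2|Q_x|$ by \eqref{eq:slab}. It remains to note that $|P_\ell|\leq C^n$.
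\end{proof}

\begin{lemma}\label{lm:P-iso}
For $n\geq4$, we have $L_{P_\ell}^2\leq(1+C_2\ell^4)L_B^2$, where $C_2\geq1$ is universal.
\end{lemma}

\begin{proof}
Let $\Theta$ be uniform on the unit sphere and put $\tau=n\ell^4$. We first show that for $n/2\leq r^2\leq2n$,
\begin{equation}\label{eq:Omega}
\p{|\Omega(r\Theta)|\geq C\tau+u}\leq Ce^{-u^2/\tau},\qquad u\geq0.
\end{equation}
Split the sum defining $\Omega$ into two blocks, of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. Let $p_m$ be the chi-squared density with $m$ degrees of freedom. A block of $k$ coordinates of $\sqrt n\,\Theta$ has density $p_{n-k}(n-\|y\|^2)/p_n(n)$ with respect to the standard Gaussian measure on $\R^k$ (compare \cite{DF}). This is at most $C$, because $n-k\geq\max\{2,n/3\}$, $\sup p_m\leq C/\sqrt m$ for $m\geq2$, and $p_n(n)\geq c/\sqrt n$.

It thus suffices to bound a sum of at most $n$ independent copies of $\omega(\Gamma)$, where $\Gamma$ is a centred Gaussian variable with variance in $[1/2,2]$. The function $\omega$ has a periodic second antiderivative bounded by $\ell^4$. Two integrations by parts give $|\E\omega(\Gamma)|\leq C\ell^4$. The values of $\omega$ lie in an interval of length $\ell^2/4$, so \eqref{eq:Omega} follows from Hoeffding's inequality.

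Let $\varrho=1/\|\Theta\|_{P_\ell}$ and $\xi=n\log(\varrho/\sqrt n)$. By \eqref{eq:sandwich}, $11n/12\leq\varrho^2\leq7n/6$, so $|\xi|\leq|\varrho^2-n|$. Let $y>0$. If $\varrho^2>n+y$, then $\Omega(\sqrt{n+y}\,\Theta)\leq-y$. If $\varrho^2<n-y$, then $\Omega(\sqrt{n-y}\,\Theta)>y$. Both events are empty when $y>n/2$. Thus \eqref{eq:Omega} gives
\begin{equation}\label{eq:xi}
\p{|\xi|>C\tau+u}\leq Ce^{-u^2/\tau},\qquad u\geq0.
\end{equation}
The function $\Phi(\lambda)=\log\E e^{\lambda(\xi-\E\xi)}$ is convex and nonnegative, and \eqref{eq:xi} implies $\Phi(2)\leq C\tau$. Indeed, if $\tau\leq1$, then $\tau\leq\sqrt\tau$ and $\xi$ is subgaussian with constant $C\sqrt\tau$. If $\tau\geq1$, then $\Phi(2)\leq2\E|\xi|+\log\E e^{2|\xi|}\leq C\tau$.

The covariance matrix of $P_\ell$ is a multiple of the identity. In polar coordinates we therefore get
\[
\log\frac{L_{P_\ell}^2}{L_B^2}=\log\frac{\E\varrho^{n+2}}{(\E\varrho^n)^{1+2/n}}=\Phi\Big(1+\frac2n\Big)-\Big(1+\frac2n\Big)\Phi(1)\leq\frac2n\Phi(2)\leq C\ell^4.\qedhere
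\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

By affine invariance we may assume that $\mu$ is normalised. By Lemma \ref{lm:rbm}, there is $C_0\geq3$ such that whenever $C_0\Delta\leq\eta\leq1$,
\[
\vr(D_{3jn}+tB)\leq(1+j\eta)(1+t),\qquad j\geq1,\ t\geq0.
\]
Fix such an $\eta$ and note that $\eta n\geq3$. Lemma \ref{lm:mac} provides sets $E_j$ with $|E_j|\leq e^{-j\eta n}|B|$ such that
\[
\vr(M_{D_{3jn}}(x))\leq Cj\sqrt\eta,\qquad x\in D_{3jn}\setminus E_j.
\]
Up to a null set, the interior of $K$ is the union of the layers $S_j=\{e^{-jn}<\varphi\leq e^{-(j-1)n}\}$, $j\geq1$. They satisfy
\[
\mu(S_j)\leq e^{-(j-1)n}\vr(D_{3jn})^n\leq(2je^{1-j})^n.
\]
If $x\in S_j$ and $f(x+u)f(x-u)\geq e^{-n}f(x)^2$, then $\varphi(x\pm u)\geq e^{-3jn}$, because $\varphi\leq1$. In other words, $u\in M_{D_{3jn}}(x)$. By Lemma \ref{lm:depth},
\[
q(x)\leq(Cj\sqrt\eta)^n|B|f(x)\qquad\text{for almost every }x\in S_j\setminus E_j.
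\]
We integrate \eqref{eq:union} over the sets $S_j\setminus E_j$, use the trivial bound on the $E_j$, and recall that $|K|\geq|B|$. This gives
\[
\frac{\E|K_N|}{|K|}\leq\sum_{j\geq1}e^{-j\eta n}+N(C\sqrt\eta)^n\sum_{j\geq1}(2j^2e^{1-j})^n\leq2e^{-\eta n}+N(C_1\sqrt\eta)^n,
\]
with $C_1\geq1$.

Now put $c_0=(eC_1)^{-2}$, $c=c_0/C_0$ and $\eta=c_0N^{-2/n}$. If $N\leq(c/\Delta)^{n/2}$, then $C_0\Delta\leq\eta\leq1$, as required. The last bound becomes
\[
2e^{-\eta n}+e^{-n}\leq3e^{-\eta n}\leq e^{-\eta n/3}\leq\exp(-cnN^{-2/n}).
\]
The second inequality of the theorem restates the assumption on $N$. $\square$

\subsection{Proof of Theorem \ref{thm:example}}

We begin with a consequence of \eqref{eq:central}. For every $c>0$ there is $C$ such that, for $1/n\leq\eta\leq1$,
\begin{equation}\label{eq:fill}
\inf_Aq\geq(c\sqrt\eta)^n\ \text{ and }\ N\geq(C/\eta)^{n/2}\quad\Longrightarrow\quad\E|K_N|\geq(1-e^{-3n})|A|.
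\end{equation}
By monotonicity it is enough to consider $N=\lceil(C/\eta)^{n/2}\rceil$. Then $\log N\leq n\log(Cn)$, so
\[
2\binom Nn\big(1-\inf_Aq\big)^{N-n}\leq2\exp\big(n^2\log(Cn)+n-(c\sqrt C)^n\big).
\]
This is at most $e^{-3n}$ for all $n$ once $C$ is large. We now distinguish three cases, according to which term attains the maximum in \eqref{eq:Delta}.

\emph{Case 1: $\Delta=1/n$.} Let $\mu$ be uniform on $B$, which belongs to every family $\mathcal M_n(\kappa,\delta)$. If $1/n\leq\eta\leq1$ and $\|x\|\leq1-\eta/4$, then
\[
M_B(x)\supset\{u:\ \|u\|^2\leq\eta/8,\ |\scal xu|\leq\eta/16\}.
\]
By \eqref{eq:slab} and \eqref{eq:q-low}, $q(x)\geq\frac\eta{32}(\eta/8)^{n/2}\geq(c\sqrt\eta)^n$. Hence \eqref{eq:fill} gives
\begin{equation}\label{eq:ball-fill}
\E|K_N|\geq(1-e^{-3n})(1-\eta/4)^n|B|\qquad\text{for }N\geq(C/\eta)^{n/2}.
\end{equation}
For $\eta=1/n$, the right hand side is at least $|B|/2$.

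\emph{Case 2: $\Delta=\sqrt\delta>1/n$.} Let $\ell=(\delta/C_2)^{1/4}$, and let $\mu$ be uniform on $K=P_\ell$. By Lemma \ref{lm:P-iso}, $\mu\in\mathcal M_n(\kappa,\delta)$.

\emph{Case 3: $\Delta=(1-n\kappa)\min\{1,\sqrt{n\delta}\}>1/n$.} Let $\ell^2=\Delta/10$ and $b=n(1-n\kappa)$, so that $0<b\leq\min\{n,\beta\}$. By \eqref{eq:sandwich}, there is a dilate $K$ of $P_\ell$ with $B\subset K\subset(1+\ell^2)B$. Let $\mu$ have density proportional to
\[
\psi(x)=\Big(1-\frac{(\|x\|-1)_+}{2\ell^2}\Big)^b\1_K(x).
\]
Since $\psi^{1/b}$ is concave on $K$ and $b\leq\beta$, the measure $\mu$ is $\kappa$-concave. We have $2^{-n}\leq\psi\leq1$ on $K$, and $\psi=1$ on $B$. Moreover, $\psi(x)\leq e^{-\lambda(\|x\|-1)_+}$ with
\[
\lambda=\frac b{2\ell^2}=\frac{5n}{\min\{1,\sqrt{n\delta}\}}.
\]
Since $\lambda\geq5n$ and $\lambda^2\geq25n/\delta$, polar coordinates give
\[
\mathcal E(\psi)\leq n\int_0^13u\,e^{-(\lambda-n)u}\dd u\leq\frac{3n}{(4\lambda/5)^2}\leq\frac\delta2.
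\]
The measure $\mu$ has the symmetries of $P_\ell$, so its covariance matrix is a multiple of the identity. In the notation of Lemma \ref{lm:energy}, $L_\mu^2/L_B^2=\frac{n+2}n\E\|X/a\|^2\leq1+\delta$. Hence $\mu\in\mathcal M_n(\kappa,\delta)$.

In Cases 2 and 3, the measure $\mu$ is symmetric, its density is at least $2^{-n}/|K|$ on $K$, and $K$ is a dilate of $P_\ell$ with $\ell\geq c\sqrt\Delta$. By Lemma \ref{lm:P-mac} and \eqref{eq:q-low}, $q\geq(c\sqrt\Delta)^n$ on a set of volume at least $(1-2e^{-3n})|K|$. For $N\geq(C/\Delta)^{n/2}$, \eqref{eq:fill} yields
\[
\frac{\E|K_N|}{|K|}\geq(1-e^{-3n})(1-2e^{-3n})\geq1-e^{-n}.\qquad\square
\]

\section{Final remarks}

\begin{remark}
The rate in Theorem \ref{thm:lower} is also optimal up to the constant when $N\geq C^n$. Indeed, taking $\eta=CN^{-2/n}$ in \eqref{eq:ball-fill} shows that the ball satisfies $\E|K_N|\geq\exp(-C'nN^{-2/n})|B|$ for $C^{n/2}\leq N\leq(Cn)^{n/2}$.
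\end{remark}

\begin{remark}
For log-concave measures, Case 3 shows that even $L_\mu^2\leq(1+1/n)L_B^2$ is compatible with an exponential threshold. The isotropic constant of the support carries more information. Suppose that $L_K^2\leq(1+\delta)L_B^2$ with $\delta\leq1$. Then the conclusion of Theorem \ref{thm:lower} holds with $\Delta=\max\{1/n,\sqrt\delta\}$ for \emph{every} log-concave measure with support $K$. To see this, apply Lemmas \ref{lm:rbm} and \ref{lm:mac} to the uniform measure on $K$, for which $D_s=K$. Lemma \ref{lm:depth} gives $q(x)\leq2\cdot8^nf(x)|M_K(x)|$, and the proof goes through with a single layer.
\end{remark}

\begin{remark}
For an isotropic convex body $K$, scaled so that $|K|=|B|$, with $L_K^2\leq(1+\delta)L_B^2$ and $n^{-2}\leq\delta\leq1$, Lemma \ref{lm:rbm} reads
\[
|K+tB|^{1/n}\leq(1+C\sqrt\delta)\big(|K|^{1/n}+|tB|^{1/n}\big),\qquad t\geq0.
\]
For $n\geq4$ and $\delta\geq C/n^2$, the order $\sqrt\delta$ cannot be improved. This follows by applying Lemma \ref{lm:mac} to a dilate of $P_\ell$ and comparing with Lemmas \ref{lm:P-mac} and \ref{lm:P-iso}.
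\end{remark}

\begin{remark}
The threshold \eqref{eq:ball} is not stable under small changes of the body in volume. When $n\ell^4\leq1$, \eqref{eq:xi} gives
\[
\frac{|P_\ell\,\triangle\,\sqrt nB|}{|\sqrt nB|}=\E|e^\xi-1|\leq C\sqrt n\,\ell^2.
\]
With $\ell=n^{-1/4}/\log n$, the polytope $P_\ell$ differs from a ball by a vanishing fraction of the volume. Yet, as in Case 2, $n^{(1+o(1))n/4}$ uniform points fill all but a fraction $e^{-n}$ of it in expectation. For approximation of the ball by polytopes in the symmetric difference metric, see \cite{LSW,GHK}.
\end{remark}

\begin{remark}
Our bounds determine $N_*^{1/n}$ only up to a universal factor. In particular, they do not identify the best exponential constant in \eqref{eq:CTV}.
\end{remark}

\end{document}
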